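\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rec}{\textsc{Rec}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\nom}{\underline{\pmb{c}}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A short proof of the approximation bounds for robust recoverable 0-1 problems under polyhedral uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper concerns robust recoverable 0-1 problems whose second stage costs lie in a polyhedron with a budget constraint. Hradovich, Kasperski and Zieli\'nski obtained an approximate solution by solving two problems without uncertainty, and proved five estimates of its quality. We give a short, self-contained proof of all five. Two of them take one line each. The other three are substitutions into a single inequality, which is proved by writing a cost as a convex combination. The argument also improves the ratios $q+1$ and $n/m+1$ to $q$ and $n/m$, where $n$ is the number of variables, $q\geq 1$ is the number of uncertain costs and $m$ is the size of a solution. Examples show that the resulting estimates of the gap between the lower and upper bounds are tight.
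\end{abstract}

\section{Introduction}

A plan must often be adopted before its future costs are known, and only a part of it can be revised once they are revealed. This situation is modeled by \emph{recoverable robustness}, introduced in~\cite{LLMS09}. A \emph{first stage solution} is chosen, an adversary picks a cost scenario, and the solution is then replaced with a nearby \emph{second stage solution}. Under \emph{continuous budgeted uncertainty}~\cite{NO13}, the adversary must respect a limit on the increase of each cost and a limit on the total increase.

Approximation ratios depending on the data of this model were obtained for the spanning tree problem in~\cite{HKZ16}. The arguments were later transferred to the shortest path problem in~\cite{JKZ24a}. Arbitrary 0-1 problems, with additional linear constraints on the scenarios, were treated by Hradovich, Kasperski and Zieli\'nski~\cite{HKZ18}. Their algorithm solves the problem once for the smallest costs and once for the largest costs, and keeps the better first stage solution. The same construction was used for two-stage problems in~\cite{GKZ19}. No statement in~\cite{HKZ18} is labeled as a theorem. By its main theorem we mean the guarantee for this algorithm given in its Section~6, including Lemmas~1--5, which are all the numbered results of that paper.

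The proof in~\cite{HKZ18} fixes a scenario, takes an optimal pair of solutions for it, and bounds the approximation ratio by the smaller of two quotients. These quotients are estimated anew under each assumption. The last three estimates also require a partition of the second stage solution, according to which costs have reached their upper limits. For the ratio $q+1$, a further case distinction decides which quotient to use.

The aim of this paper is to remove these steps. We show that if one scenario charges every solution at least a fraction $t$ of its largest possible cost increase, then this scenario closes at least a fraction $t$ of the gap between the nominal optimum and the upper bound. This is verified for all feasible pairs at once, so there are no auxiliary optimal pairs, quotients or partitions. The model is described in Section~\ref{secprob}, and the complete proof is given in Sections~\ref{secbounds} and~\ref{secappr}. It uses no external results. Section~\ref{sectight} contains examples of tightness, which are not needed for the proof.

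Several ingredients come from earlier work. The algorithm and the bounds in Section~\ref{secbounds} are from~\cite{HKZ18}, and we prove them again for completeness. Our first two estimates are condensed forms of the arguments given there. Our three scenarios are small variants of those in~\cite{HKZ18}, and the proportional one goes back to~\cite{HKZ16}. Comparing an uncertainty set with a multiple of one scenario is a standard device in scenario reduction (see, e.g.,~\cite{G18,GK22}). We apply it to the deviations only, and combine it with the familiar concavity of a minimum of linear functions. Finally, a ratio of $n$ is stated in~\cite[Remark~1]{JKZ24b} for shortest paths in acyclic digraphs, for a different algorithm and by reference to the reasoning in~\cite{HKZ16}.

\section{Problem formulation}
\label{secprob}

We follow the notation of~\cite{HKZ18}. Let $\mathcal{X}\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions. Write $[n]=\{1,\dots,n\}$ and $I(\pmb{x})=\{i\in[n]: x_i=1\}$. For a fixed $\alpha\in[0,1]$, the \emph{neighborhood} of $\pmb{x}\in\mathcal{X}$ and the set of \emph{feasible pairs} are
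$$\mathcal{X}^\alpha_{\pmb{x}}=\{\pmb{y}\in\mathcal{X}: |I(\pmb{x})\setminus I(\pmb{y})|\leq\alpha|I(\pmb{x})|\},\qquad
\mathcal{Z}=\{(\pmb{x},\pmb{y}): \pmb{x}\in\mathcal{X},\ \pmb{y}\in\mathcal{X}^\alpha_{\pmb{x}}\}.$$
The proof will only use the fact that each neighborhood is a nonempty subset of $\mathcal{X}$.

The data consist of \emph{first stage costs} $\pmb{C}$, \emph{nominal second stage costs} $\nom$ and \emph{maximal deviations} $\pmb{d}$, all in $\mathbb{R}^n_+$, together with a \emph{budget} $\Gamma\geq 0$ and a polyhedron $\mathcal{V}\subseteq\mathbb{R}^n$ containing $\pmb{0}$. The set of \emph{scenarios} is
$$\mathcal{U}=\{\nom+\pmb{\delta}: \pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \|\pmb{\delta}\|_1\leq\Gamma,\ \pmb{\delta}\in\mathcal{V}\}.$$
When $\mathcal{V}=\mathbb{R}^n$, this set is denoted by $\mathcal{U}_0$. The \emph{robust recoverable problem} is to compute
$$opt=\min_{\pmb{x}\in\mathcal{X}}\Eval(\pmb{x}),\qquad\text{where}\quad
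\Eval(\pmb{x})=\pmb{C}\pmb{x}+\max_{\pmb{c}\in\mathcal{U}}\min_{\pmb{y}\in\mathcal{X}^\alpha_{\pmb{x}}}\pmb{c}\pmb{y}.$$
Its counterpart for a known cost vector $\pmb{c}$ is the \emph{recoverable problem}
$$\Rec(\pmb{c})=\min_{(\pmb{x},\pmb{y})\in\mathcal{Z}}(\pmb{C}\pmb{x}+\pmb{c}\pmb{y}).$$
The algorithm of~\cite{HKZ18} finds one optimal pair for $\Rec(\nom)$ and one for $\Rec(\nom+\pmb{d})$. Of their two first stage solutions, it returns one with the smaller value of $\Eval$. We call this solution $\hat{\pmb{x}}$.

\section{Lower and upper bounds}
\label{secbounds}

For all $\pmb{c}\in\mathcal{U}$ and $\pmb{x}\in\mathcal{X}$ we have $\Rec(\pmb{c})\leq\pmb{C}\pmb{x}+\min_{\pmb{y}\in\mathcal{X}^\alpha_{\pmb{x}}}\pmb{c}\pmb{y}\leq\Eval(\pmb{x})$. So
$$LB=\max_{\pmb{c}\in\mathcal{U}}\Rec(\pmb{c})$$
is a lower bound on $opt$.

No scenario raises the cost of $\pmb{y}\in\mathcal{X}$ above its nominal value by more than
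$$g(\pmb{y})=\min\{\Gamma,\pmb{d}\pmb{y}\}.$$
Thus $\Eval(\pmb{x})\leq\pmb{C}\pmb{x}+\nom\pmb{y}+g(\pmb{y})$ for every $(\pmb{x},\pmb{y})\in\mathcal{Z}$. Applying this to the two pairs found by the algorithm, we see that $\Eval(\hat{\pmb{x}})$ is at most
\begin{equation}
\label{ub}
UB=\min\{\Rec(\nom)+\Gamma,\ \Rec(\nom+\pmb{d})\}=\min_{(\pmb{x},\pmb{y})\in\mathcal{Z}}\bigl(\pmb{C}\pmb{x}+\nom\pmb{y}+g(\pmb{y})\bigr),
\end{equation}
where the second equality interchanges two minima. Since $\nom\in\mathcal{U}$, we have shown that
\begin{equation}
\label{chain}
0\leq\Rec(\nom)\leq LB\leq opt\leq\Eval(\hat{\pmb{x}})\leq UB.
\end{equation}
The quantity estimated in~\cite{HKZ18} is $\rho^*=UB/LB$. We will write the estimates as $UB\leq\rho\cdot LB$, which also covers the case $LB=0$.

\section{Quality of the approximate solution}
\label{secappr}

The following lemma is the only tool we need.

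\begin{lem}
\label{lemmix}
Let $t\in[0,1]$ and $\nom+\pmb{\delta}\in\mathcal{U}$. If $\pmb{\delta}\pmb{y}\geq t\,g(\pmb{y})$ for every $\pmb{y}\in\mathcal{X}$, then
$$LB\geq(1-t)\,\Rec(\nom)+t\cdot UB\geq t\cdot UB.$$
\end{lem}
\begin{proof}
By the assumption and~(\ref{ub}), every $(\pmb{x},\pmb{y})\in\mathcal{Z}$ satisfies
$$\pmb{C}\pmb{x}+(\nom+\pmb{\delta})\pmb{y}\geq(1-t)(\pmb{C}\pmb{x}+\nom\pmb{y})+t\bigl(\pmb{C}\pmb{x}+\nom\pmb{y}+g(\pmb{y})\bigr)\geq(1-t)\,\Rec(\nom)+t\cdot UB.$$
The minimum of the left hand side over $\mathcal{Z}$ is $\Rec(\nom+\pmb{\delta})\leq LB$.
\end{proof}

\begin{thm}
\label{thmmain}
We have $UB\leq\rho\cdot LB$, and hence $\Eval(\hat{\pmb{x}})\leq\rho\cdot opt$, for each of the following values of~$\rho$. For any uncertainty set $\mathcal{U}$ of the form given in Section~\ref{secprob}:
\begin{enumerate}
\item[(a)] $\rho=\sigma$, if $\sigma\geq 1$ and $\nom+\pmb{d}\leq\sigma\nom$;
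\item[(b)] $\rho=1+\beta$, if $\beta\geq 0$ and $\Gamma\leq\beta\,(\min_{\pmb{x}\in\mathcal{X}}\pmb{C}\pmb{x}+\max_{\pmb{c}\in\mathcal{U}}\min_{\pmb{y}\in\mathcal{X}}\pmb{c}\pmb{y})$.
\end{enumerate}
For $\mathcal{U}=\mathcal{U}_0$:
\begin{enumerate}
\item[(c)] $\rho=1/\gamma$, if $\gamma\in(0,1]$ and $\Gamma\geq\gamma\sum_{i\in[n]}d_i$;
\item[(d)] $\rho=q$, if $q\geq 1$ and at most $q$ of the deviations $d_i$ are positive;
\item[(e)] $\rho=n/m$, if $|I(\pmb{y})|\geq m\geq 1$ for all $\pmb{y}\in\mathcal{X}$ and $d_i\geq\Gamma/n$ for all $i\in[n]$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) As $\pmb{C}\leq\sigma\pmb{C}$, we get $UB\leq\Rec(\nom+\pmb{d})\leq\sigma\,\Rec(\nom)\leq\sigma\cdot LB$.

(b) As $\mathcal{Z}\subseteq\mathcal{X}\times\mathcal{X}$, the assumption gives $\Gamma\leq\beta\cdot LB$. So $UB\leq\Rec(\nom)+\Gamma\leq(1+\beta)LB$.

For the remaining parts, apply Lemma~\ref{lemmix} with $t=1/\rho$ and the following deviations:
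$$
\renewcommand{\arraystretch}{1.6}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{(c)} & \delta_i=\gamma d_i, & \pmb{\delta}\pmb{y}=\gamma\,\pmb{d}\pmb{y}\geq\gamma\,g(\pmb{y});\\
\text{(d)} & \delta_i=\frac{1}{q}\min\{\Gamma,d_i\}, & \pmb{\delta}\pmb{y}=\frac{1}{q}\sum_{i\in I(\pmb{y})}\min\{\Gamma,d_i\}\geq\frac{1}{q}\,g(\pmb{y});\\
\text{(e)} & \delta_i=\frac{\Gamma}{n}, & \pmb{\delta}\pmb{y}\geq\frac{m}{n}\,\Gamma\geq\frac{m}{n}\,g(\pmb{y}).
\end{array}
$$
The inequality in (d) holds because the sum either contains a term equal to $\Gamma$ or equals $\pmb{d}\pmb{y}$. In each row the assumption gives $\pmb{0}\leq\pmb{\delta}\leq\pmb{d}$ and $\|\pmb{\delta}\|_1\leq\Gamma$, so $\nom+\pmb{\delta}\in\mathcal{U}_0$. The bound on $\Eval(\hat{\pmb{x}})$ follows from~(\ref{chain}).
\end{proof}

Parts (a), (b) and (c) are Lemmas~2, 3 and~4 of~\cite{HKZ18}. Parts (d) and (e) strengthen its Lemma~5, where the ratios are $q+1$ and $n/m+1$, the latter for solutions with exactly $m$ elements. If no deviation is positive, then (d) with $q=1$ gives the same ratio of~1 as that lemma. Lemma~1 of~\cite{HKZ18} is no longer needed, but it can be read off from~(\ref{ub}). Indeed, if $(\pmb{x}^*,\pmb{y}^*)$ is optimal for $\Rec(\pmb{c}_0)$ with $\pmb{c}_0\in\mathcal{U}$, then that lemma is the quotient of the inequalities
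$$UB\leq\pmb{C}\pmb{x}^*+\nom\pmb{y}^*+g(\pmb{y}^*)\qquad\text{and}\qquad LB\geq\pmb{C}\pmb{x}^*+\pmb{c}_0\pmb{y}^*.$$

Under the assumption of (e), the ratio is $n/p$ for selecting $p$ out of $n$ items, $|E|/(|V|-1)$ for spanning trees of a graph $(V,E)$, and $\sqrt{n}$ for the assignment problem with $n$ variables. Each of these is smaller by one than the bound in~\cite{HKZ18}.

Lemma~\ref{lemmix} also allows the assumptions to be combined. Let $t$ be any value to which it applies, such as $\gamma$, $1/q$ or $m/n$ above. Under (a) we have $\Rec(\nom)\geq UB/\sigma$, and under (b) we have $\Rec(\nom)\geq UB-\beta\cdot LB$. Substituting these into the lemma gives, respectively,
\begin{equation}
\label{comb}
UB\leq\frac{\sigma}{1+t(\sigma-1)}\,LB\qquad\text{and}\qquad UB\leq\bigl(1+(1-t)\beta\bigr)LB.
\end{equation}

\section{Tightness of the estimates}
\label{sectight}

Consider first the selection problem $\mathcal{X}=\{\pmb{x}\in\{0,1\}^n: |I(\pmb{x})|=m\}$, $m\in[n]$, under $\mathcal{U}_0$. Fix $a\geq 0$ and set $\pmb{C}=\pmb{0}$, $\Gamma=1$, $\underline{c}_i=a/m$ and $d_i=1/m$ for $i\in[n]$. In any scenario the $m$ smallest deviations sum to at most $m/n$, with equality when $\delta_i=1/n$ for all $i$. Hence
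$$\Rec(\nom)=a,\qquad LB=a+\frac{m}{n},\qquad UB=a+1,$$
and the first inequality of Lemma~\ref{lemmix} is an equality for $t=m/n$. For $a=0$ we get $\rho^*=n/m$. This attains (e), attains (c) with $\gamma=m/n$, and attains (d) when $m=1$. For $a>0$, both bounds in~(\ref{comb}) are attained, with $\sigma=1+1/a$ and $\beta=1/(a+t)$. Letting $m/n\to 0$ shows that (a) and (b) are asymptotically tight.

This example concerns the gap $\rho^*$. The next one shows that the ratio $q$ is also tight for the solution $\hat{\pmb{x}}$ itself. Take the elements $1,\dots,q,u,v,w$, and let the feasible solutions be $\{1,v,w\}$ and the sets $\{i,u\}$ for $i\in[q]$. Use $\mathcal{U}_0$ with $\alpha=1/2$, $\Gamma=1$ and $\nom=\pmb{0}$. Let $d_i=1$ for $i\in[q]$ and $C_u=\epsilon>0$, and let all other deviations and first stage costs be zero.

Every solution has second stage cost~0 under $\nom$ and~1 under $\nom+\pmb{d}$. So both recoverable problems choose $\{1,v,w\}$ in the first stage. This solution has no neighbor other than itself, which gives $\Eval(\hat{\pmb{x}})=1$. The neighborhood of $\{1,u\}$ contains all the sets $\{i,u\}$, and in every scenario one of them costs at most $1/q$. Thus $opt\leq\epsilon+1/q$, and $\Eval(\hat{\pmb{x}})/opt$ tends to $q$ as $\epsilon\to 0$.

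\section{Conclusions}

We have derived all the approximation guarantees of~\cite{HKZ18} from the elementary bounds~(\ref{chain}) and one convex combination. The shorter argument removes the additive~1 from two of the ratios and gives tight estimates of $\rho^*$. It does not depend on the type of neighborhood. Lemma~\ref{lemmix} holds for every polyhedron $\mathcal{V}$ containing $\pmb{0}$, so a guarantee for a particular family of side constraints can be obtained by exhibiting one suitable scenario. The examples concern only this algorithm and its bounds, and do not exclude better ratios for other algorithms.

\end{document}
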